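\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\per}{\mathrm{per}}

\newtheorem{definition}{\bfseries Definition}
\newtheorem{example}{\bfseries Example}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}

\title{Exact Lifting of the Constrained Joint Spectral Radius Beyond Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$-dimensional switched linear systems whose switching sequences are produced by an automaton with $\ell$ states and $r$ unbounded buffers. The buffers can be extended at both ends and concatenated, but not copied. Such constraints need not be regular, or even context-free. We prove that the constrained joint and generalized spectral radii equal the joint and generalized spectral radii of an explicit finite set of matrices of order at most $6^{r+1}\ell n^{2r+1}$. For $\ell\ge 2r+1$ and large $n$, this order is optimal in the worst case, up to a factor depending only on $r$, among all lifts that depend polynomially on the system matrices. We also prove that a Kronecker lift valid in all dimensions exists only if the constraint can be replaced by a finite automaton, and that any polynomial lift for well-nested switching with two types of brackets has order exponential in $n$.
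\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\A=(A_1,\dots,A_m)$ be real $n\times n$ matrices, and let a state evolve by
\begin{align*}
x_{k}=A_{\sigma_k}x_{k-1},\qquad \sigma_k\in[m]:=\{1,\dots,m\}.
\end{align*}
A finite switching sequence is a word $w=\sigma_1\dots\sigma_k$ of length $|w|=k$, and it acts by $A_w=A_{\sigma_k}\cdots A_{\sigma_1}$. A \emph{constraint} is an infinite set $L$ of words that contains all factors (contiguous subwords) of its members. Its members are called \emph{admissible}. Put
\begin{align*}
\rho_k(\A,L)=\max_{\substack{w\in L\\|w|=k}}\|A_w\|,\quad
\bar\rho_k(\A,L)=\max_{\substack{w\in L\\|w|=k}}\rho(A_w).
\end{align*}
The \emph{constrained joint spectral radius} (CJSR) and the \emph{constrained generalized spectral radius} (CGSR) are
\begin{align*}
\rho(\A,L)&=\lim_{k\to\infty}\rho_k(\A,L)^{1/k},\\
\bar\rho(\A,L)&=\limsup_{k\to\infty}\bar\rho_k(\A,L)^{1/k}.
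\end{align*}
The admissible products decay at a uniform exponential rate exactly when $\rho(\A,L)<1$. When every word is admissible we omit $L$, and obtain the joint spectral radius (JSR) and the generalized spectral radius (GSR). These coincide \cite{bw}, and many algorithms approximate them \cite{jungers}.

Suppose that $L$ consists of the words that can be read, from any state, in a deterministic finite automaton (DFA) with $\ell$ states and transition matrices $F_1,\dots,F_m$. Xu and A\c{c}{\i}kme\c{s}e \cite[Theorem 2]{xu} proved that
\begin{align}\label{eq:four}
\rho(\A,L)=\bar\rho(\A,L)=\rho(\A_\M)=\bar\rho(\A_\M),
\end{align}
where $\A_\M=\{F_i\otimes A_i:i\in[m]\}$ consists of matrices of order $\ell n$. Every tool for the JSR thus becomes a tool for the CJSR; see \cite{zhang} for an application. Earlier Kronecker lifts are due to Kozyakin \cite{kozyakin} for Markovian constraints and to Wang et al.\ \cite{wang} for labeled graphs, and multinorm methods were developed in \cite{philippe}. All these constructions require the constraint to have finite memory. Without that assumption, the first equality in \eqref{eq:four} still holds by a theorem of Dai \cite{dai}, which however provides no lifted system. For products organized by trees, Bui \cite{bui} proved a formula of Berger--Wang type for nonnegative bilinear systems, and noted that no natural reduction to the JSR was available.

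Simple scheduling rules already need unbounded memory. One may require that three modes run in turn for equal times, or that a sequence of operations be replayed, or be undone in reverse order. We extend \eqref{eq:four} to a class containing these rules and determine the cost of doing so. Our contributions are the following.

i) For every constraint generated by an automaton with $\ell$ states and $r$ buffers (Definition~\ref{def:buffer}), all of \eqref{eq:four} holds with a finite set $\A_\M$ of matrices of order at most $6^{r+1}\ell n^{2r+1}$, whose entries are linear in $\A$ (Theorem~\ref{thm:main}). No assumption is made on $\A$. Finite automata are the case $r=0$.

ii) For all $r$ and $\ell\ge2r+1$, there is such an automaton for which every lift with entries polynomial in $\A$ has order at least $(1-o(1))\ell\,(n/(2r+1))^{2r+1}$ as $n\to\infty$. For well-nested words with two types of brackets, the order must be exponential in $n$. Both bounds hold even if the lift is only accurate up to a constant factor (Theorem~\ref{thm:lower}).

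iii) We characterize the constraints that have a Kronecker lift valid in all dimensions. They are those that can be replaced by a DFA without changing any CJSR (Theorem~\ref{thm:kron}). Hence i) cannot be obtained by a better choice of the matrices $F_i$.

Section~\ref{sec:pre} lists the known results that we use. Section~\ref{sec:form} constructs the lifted system, and Section~\ref{sec:equiv} proves i). Section~\ref{sec:limits} proves ii) and iii), and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}

The empty word is $\eps$, and $A_\eps=I$. Tensor products carry their standard Euclidean structure, and $\|\cdot\|$ is the spectral norm unless stated otherwise. Matrix units are written $E_{ba}$.

Let $\Per(L)$ be the set of nonempty words all of whose powers lie in $L$. Define
\begin{align*}
\rho^{\per}_N(\A,L)=\max\{\rho(A_u)^{1/|u|}:u\in\Per(L),\ |u|\le N\},
\end{align*}
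with $\max\emptyset=0$, and let $\rho^{\per}(\A,L)$ be the supremum over $N$. Directly from the definitions,
\begin{align}\label{eq:trivial}
\rho^{\per}(\A,L)\le\bar\rho(\A,L)\le\rho(\A,L).
\end{align}

We use the following facts about a finite set $\mathcal S$ of complex $D\times D$ matrices.
\begin{itemize}
\item[(P1)] $\rho(\mathcal S)=\bar\rho(\mathcal S)$ \cite{bw}, and $\rho(\mathcal S)^k\le\rho_k(\mathcal S)$ for all $k$.
\item[(P2)] If $\mathcal S$ is block triangular, its JSR is the largest JSR of a diagonal block. If $\mathcal S$ is irreducible, there is a vector norm in which each member has operator norm at most $\rho(\mathcal S)$ \cite{jungers}, \cite[Section 2]{breuillard}.
\item[(P3)] $\rho(\mathcal S)-\max_{k\le N}\bar\rho_k(\mathcal S)^{1/k}=O(N^{-a})$ for every $a>0$ \cite{morris}.
\item[(P4)] $\max_{k\le2D^3}\bar\rho_k(\mathcal S)^{1/k}\ge\rho(\mathcal S)/(2^8D^5)$ \cite[Theorem 5]{breuillard}.
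\end{itemize}
The last two are needed only for Corollary~\ref{cor:rate}.

\begin{definition}\label{def:lift}
A \emph{polynomial lift} of $L$ in dimension $n$, of order $D$, is a finite family $\Phi(\A)=\{\Phi_1(\A),\dots,\Phi_M(\A)\}$ of real $D\times D$ matrices, with entries polynomial in the entries of $\A$, such that for some $C\ge1$
\begin{align*}
C^{-1}\rho(\A,L)\le\rho(\Phi(\A))\le C\rho(\A,L)
\end{align*}
for all $\A\in(\R^{n\times n})^m$. It is \emph{exact} if $C=1$. A \emph{Kronecker lift} is a family
\begin{align}\label{eq:kron}
\Phi_e(\A)=\sum_{i=1}^mF_{e,i}\otimes A_i,\qquad e\in[M],
\end{align}
with fixed real square matrices $F_{e,i}$, that is exact in every dimension $n$.
\end{definition}

\section{Tensor Formulation of Switching with Buffers}\label{sec:form}

\subsection{Buffer Automata}

The memory of our automaton is a tuple $v=(v_0,\dots,v_r)$ of words, called registers. The word $v_0$ is the switching sequence released so far, and $v_1,\dots,v_r$ are the \emph{buffers}.

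An \emph{update} is a tuple $\tau=(w_0,\dots,w_r)$ of words over $[m]\cup\{y_1,\dots,y_r\}$ in which each variable $y_j$ occurs exactly once altogether. It acts by
\begin{align*}
v\longmapsto\big(v_0\,w_0[v],\ w_1[v],\ \dots,\ w_r[v]\big),
\end{align*}
where $w[v]$ denotes $w$ with each $y_j$ replaced by $v_j$. Note that every old register is a factor of some new register. Applying $\tau$ and then $\tau'$ is again an update, written $\tau\tau'$.

Let $|\tau|$ be the number of occurrences of letters of $[m]$ in $\tau$, so that $|\tau\tau'|=|\tau|+|\tau'|$. Cutting $w_0,\dots,w_r$ at the variables leaves $2r+1$ possibly empty words over $[m]$, of total length $|\tau|$. We call them the \emph{blocks} of $\tau$.

\begin{definition}\label{def:buffer}
An \emph{automaton with $r$ buffers} $\M$ consists of a finite state set $Q$, a set $Q_0\subseteq Q$ of initial states, and finitely many transitions $(q,\tau,q')$ with $|\tau|\le1$. A run starts in $Q_0$ with all registers empty and follows transitions, applying their updates. The set $L(\M)$ consists of all factors of the words that occur as $v_0$ in some run. We assume that it is infinite.
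\end{definition}

The automaton may be nondeterministic. A DFA is obtained by taking $r=0$, $Q_0=Q$, and the update $(i)$ for each transition labeled $i$.

\begin{example}\label{ex:equal}
Let $s=2r+1\le\ell$, and use the modes $1,\dots,s$ and two further modes $c,d$. The automaton $\M_{r,\ell}$ is a cycle of $\ell$ states, one of which is initial. During one round of the cycle it appends $d^{\ell-s}1$ to $v_0$ and replaces each buffer $v_j$ by $(2j)\,v_j\,(2j+1)$, writing one letter per transition. The initial state also has a loop with the update $(y_1\cdots y_rc,\eps,\dots,\eps)$. Then $L(\M_{r,\ell})$ consists of the factors of concatenations of the words
\begin{align}\label{eq:zk}
z_k=(d^{\ell-s}1)^k\,2^k\cdots s^k\,c,\qquad k\ge0.
\end{align}
For $r=1$ and $\ell=3$, modes $1,2,3$ must run for equal times. This language is not context-free, as its intersection with $c1^*2^*3^*c$ shows.
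\end{example}

\begin{example}
With one buffer, an automaton can append each letter of a freely chosen word $w$ first to $v_0$ and then to $v_1$, and afterwards release $v_1$ between two separators $c$. This produces concatenations of words $wcwc$. Writing on the left of $v_1$ instead reverses the second copy.
\end{example}

We will need the form of the powers of an update.

\begin{lemma}\label{lem:pump}
There is an integer $\kappa\ge1$, depending only on $r$, with the following property. For each update $\tau$ there are words $u_1,t_1,\dots,u_h,t_h$ with $\sum_i|u_i|=\kappa|\tau|$ such that, for all $j\ge1$, the blocks of $\tau^{\kappa j}$ are $u_1^{j-1}t_1,\dots,u_h^{j-1}t_h$ together with $2r+1-h$ words independent of $j$.
\end{lemma}
\begin{proof}
Deleting all letters from an update gives its \emph{skeleton}. This operation respects composition, and the skeletons form a finite monoid. Choose $\kappa$ so that the $\kappa$-th power of every skeleton is idempotent, and put $\eta=\tau^\kappa$.

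Call the right end of $v_0$ and both ends of each buffer \emph{terminals}. An update has $2r+1$ old terminals and $2r+1$ new ones. Each block begins at the right end of an old register or at the left end of a new buffer. It stops at the left end of an old buffer or at the right end of a new register. Draw the block as a directed, labeled wire between these two terminals. Every terminal meets exactly one wire, and the endpoints of the wires depend only on the skeleton. To compose two updates, one identifies the new terminals of the first with the old terminals of the second and concatenates the wires that meet.

Let $t_1,\dots,t_h$ label the \emph{crossing} wires of $\eta$, those that join an old terminal and a new one. In $\eta^2$, the old--old wires of the first copy and the new--new wires of the second are unchanged. Since $\eta^2$ and $\eta$ have the same skeleton, the other wires of $\eta^2$ have the same endpoints as the crossing wires of $\eta$. The $i$-th of them therefore consists of the $i$-th crossing wire of each copy, joined by a chain of non-crossing wires at the interface. Read in its own direction, its label is $t_ic_it_i$ for some word $c_i$.

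The same connections occur at each of the $j-1$ interfaces in $\eta^j$, which gives the label $(t_ic_i)^{j-1}t_i$. Put $u_i=t_ic_i$. Then $\sum_i|u_i|=|\eta^2|-|\eta|=\kappa|\tau|$.
\end{proof}

\subsection{Matrix Form of an Update}

For $X=(X_1,\dots,X_r)\in(\R^{n\times n})^r$ and a word $w$ containing variables, let $A_w[X]$ be the product $A_w$ formed with $A_{y_j}=X_j$. On $\R^n\otimes(\R^{n\times n})^{\otimes r}$, a space of dimension $n^{2r+1}$, define
\begin{multline}\label{eq:T}
T_\tau(x\otimes X_1\otimes\dots\otimes X_r)\\
=A_{w_0}[X]x\otimes A_{w_1}[X]\otimes\dots\otimes A_{w_r}[X].
\end{multline}
Each variable occurs once, so the right side is multilinear and $T_\tau$ is a well-defined linear map.

\begin{lemma}\label{lem:T}
We have $T_{\tau\tau'}=T_{\tau'}T_\tau$. If $b_1,\dots,b_{2r+1}$ are the blocks of $\tau$, then
\begin{align}\label{eq:Tnorm}
\|T_\tau\|\le n^{2r+1}\prod_{i=1}^{2r+1}\|A_{b_i}\|.
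\end{align}
\end{lemma}
\begin{proof}
The first assertion follows by substituting \eqref{eq:T} into itself and using $A_{uv}=A_vA_u$. For the second, let $x$ be a coordinate vector and let the $X_j$ be matrix units. The Frobenius norm of an $n\times n$ matrix is at most $\sqrt n$ times its spectral norm, so \eqref{eq:T} has Euclidean norm at most $n^{r/2}\prod_i\|A_{b_i}\|$. These inputs form an orthonormal basis, so $\|T_\tau\|$ is at most $n^{(2r+1)/2}$ times that bound.
\end{proof}

\subsection{The Lifted System}

Applying $T_\tau$ along the transitions of $\M$ is not enough. While the automaton writes a given factor, it also writes letters that end up outside that factor, and their matrices may annihilate the tensor. We therefore let the lifted system choose the factor in advance and skip all other letters.

Mark each letter, when it is written, with $1$ (kept) or $0$ (skipped). The \emph{shape} of a marked word is its sequence of marks, with every run of equal marks shortened to one mark. The kept letters are consecutive exactly when the shape lies in
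\begin{align*}
\Sigma=\{\eps,\ 0,\ 1,\ 01,\ 10,\ 010\}.
\end{align*}
The shape of a concatenation is determined by the shapes of its parts.

Form a graph on $Q\times\Sigma^{r+1}$ as follows. Take a transition $(q,\tau,q')$, a mark for its letter if it has one, and register shapes $\mathbf s\in\Sigma^{r+1}$. If the resulting shapes $\mathbf s'$ lie in $\Sigma^{r+1}$, draw an edge from $(q,\mathbf s)$ to $(q',\mathbf s')$. Label it by $\tau$, with the letter deleted if its mark is $0$.

A \emph{source} is a node with $q\in Q_0$ and all shapes empty. A \emph{target} is a node whose $r$ buffer shapes lie in $\{\eps,0\}$. Let $\G$ be the subgraph induced by the nodes that lie on a path from a source to a target. Paths may repeat nodes. For a path $\pi$, write $\tau(\pi)$ for the composition of its labels.

\begin{lemma}\label{lem:graph}
i) If $\pi$ goes from a source to a target, then $\tau(\pi)$ sends the empty registers to $(w,\eps,\dots,\eps)$ with $w\in L(\M)$. Every $w\in L(\M)$ arises in this way.

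ii) For every path $\pi$ in $\G$, all blocks of $\tau(\pi)$ lie in $L(\M)$.
\end{lemma}
\begin{proof}
i) Such a path describes a run with marked letters, and its labels compute the registers of the run with the skipped letters removed. At the end, the buffers contain no kept letters, and the kept letters of $v_0$ form a factor of $v_0$.

Conversely, take a run whose final $v_0$ contains an occurrence of $w$. Every letter of the final registers was written by exactly one transition. Mark the letters of the occurrence with $1$ and all others with $0$. Each earlier register is a factor of a final register, so its shape lies in $\Sigma$. The marked run is the required path.

ii) Extend $\pi$ to a path from a source to a target, and apply its labels to the empty registers. At the end of $\pi$, each block of $\tau(\pi)$ is a factor of a register. It remains so under all later updates. By i) it is a factor of a word of $L(\M)$.
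\end{proof}

For a path $\pi$ from node $a$ to node $b$ of $\G$, put $\Phi_\pi=E_{ba}\otimes T_{\tau(\pi)}$. The \emph{lifted set} is
\begin{align}\label{eq:AM}
\A_\M=\{\Phi_\pi:\ \pi\text{ a path in }\G,\ |\tau(\pi)|=1\}.
\end{align}
It is indexed by triples $(a,b,\tau)$ with $|\tau|=1$, so it is finite. The triples that occur depend on neither $\A$ nor $n$. They can be found by a search over the finitely many pairs formed by a node and an update with at most one letter.

\section{Equality of the Constrained and the Lifted Spectral Radii}\label{sec:equiv}

\begin{theorem}\label{thm:main}
Let $\M$ be an automaton with $\ell$ states and $r$ buffers, let $L=L(\M)$, and let $\A\in(\R^{n\times n})^m$. The finite set $\A_\M$ consists of matrices of order $D\le6^{r+1}\ell n^{2r+1}$ with entries linear in $\A$, and
\begin{align*}
\rho(\A,L)=\bar\rho(\A,L)=\rho^{\per}(\A,L)=\rho(\A_\M)=\bar\rho(\A_\M).
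\end{align*}
\end{theorem}
\begin{proof}
i) The graph $\G$ has at most $6^{r+1}\ell$ nodes, which gives the bound on $D$. Linearity follows from \eqref{eq:T} and $|\tau(\pi)|=1$. By Lemma~\ref{lem:T}, a product of $k\ge1$ members of $\A_\M$ is either zero or equal to $\Phi_\pi$ for a path with $|\tau(\pi)|=k$. Conversely, every such $\Phi_\pi$ is a product of $k$ members, because each edge carries at most one letter.

ii) Let $w\in L$ have length $k\ge1$, and take the path $\pi$ from Lemma~\ref{lem:graph}~i). Then $|\tau(\pi)|=k$ and
\begin{align*}
T_{\tau(\pi)}(x\otimes I\otimes\dots\otimes I)=A_wx\otimes I\otimes\dots\otimes I.
\end{align*}
Thus $\|\Phi_\pi\|\ge\|A_w\|$, and $\rho_k(\A_\M)\ge\rho_k(\A,L)$.

For the reverse direction, fix $\theta>\rho(\A,L)$ and choose $C$ such that $\|A_w\|\le C\theta^{|w|}$ for all $w\in L$. Lemma~\ref{lem:graph}~ii) and \eqref{eq:Tnorm} give $\rho_k(\A_\M)\le(Cn)^{2r+1}\theta^k$. Consequently
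\begin{align}\label{eq:jsr}
\rho(\A_\M)=\rho(\A,L).
\end{align}

iii) Let $|\tau(\pi)|=k\ge1$. If $\pi$ is not closed, then $\Phi_\pi^2=0$. If it is closed, apply Lemma~\ref{lem:pump} to $\tau(\pi)$. All powers of $\pi$ are paths in $\G$, so $u_i^{j-1}t_i\in L$ for all $j$. Hence each nonempty $u_i$ belongs to $\Per(L)$. By \eqref{eq:Tnorm},
\begin{align*}
\|\Phi_\pi^{\kappa j}\|\le C'\prod_i\|A_{u_i}^{j-1}\|
\end{align*}
with $C'$ independent of $j$. Taking $j$-th roots, letting $j\to\infty$, and using $\sum_i|u_i|=\kappa k$, we get
\begin{align*}
\rho(\Phi_\pi)^\kappa\le\prod_{u_i\ne\eps}\rho(A_{u_i})\le\rho^{\per}_{\kappa k}(\A,L)^{\kappa k}.
\end{align*}
It follows that
\begin{align}\label{eq:gsr}
\bar\rho_k(\A_\M)^{1/k}\le\rho^{\per}_{\kappa k}(\A,L).
\end{align}

iv) By \eqref{eq:jsr}, (P1) and \eqref{eq:gsr},
\begin{align*}
\rho(\A,L)=\rho(\A_\M)=\bar\rho(\A_\M)\le\rho^{\per}(\A,L).
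\end{align*}
Together with \eqref{eq:trivial}, this proves all the equalities.
\end{proof}

Since $\A_\M$ is finite, known convergence rates for the JSR carry over.

\begin{corollary}\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, for every $a>0$,
\begin{align*}
\rho(\A,L)-\rho^{\per}_N(\A,L)=O(N^{-a}),
\end{align*}
with a constant depending on $\A$, $\M$ and $a$. Moreover, for all integers $j\ge1$ and $N\ge2\kappa D^3j$,
\begin{align*}
\rho^{\per}_N(\A,L)\ge(2^8D^5)^{-1/j}\rho(\A,L).
\end{align*}
\end{corollary}
\begin{proof}
Apply (P3) to $\A_\M$ and (P4) to its products of length $j$. Then use \eqref{eq:jsr} and \eqref{eq:gsr}.
\end{proof}

\begin{remark}
For a DFA, the members of \eqref{eq:AM} have the form $E_{ba}\otimes A_i$, as in \cite{wang}. In that case marking is unnecessary, and \cite{xu} needs only $m$ matrices of order $\ell n$. The gain in Theorem~\ref{thm:main} lies in the cases $r\ge1$.
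\end{remark}

\begin{remark}
Our updates are the copyless updates of streaming string transducers \cite{alur}. The observation that they become linear on a tensor product is folklore in the theory of weighted automata, and Lemma~\ref{lem:pump} is a version of the idempotent pumping used for two-way transducers \cite{baschenis}. What we add is a construction that preserves the CJSR exactly, including for singular matrices.
\end{remark}

\section{Limits of Algebraic Lifting}\label{sec:limits}

\subsection{The Order of a Polynomial Lift}

Let $L_{\rm nest}$ be the set of factors of well-nested words over the four modes $($, $)$, $[$, $]$. This constraint is context-free.

\begin{theorem}\label{thm:lower}
i) Let $s=2r+1\le\ell$. Every polynomial lift of $L(\M_{r,\ell})$ in dimension $n$ has order
\begin{align*}
D\ge(1-o(1))\,\ell\,(n/s)^{s}\qquad(n\to\infty),
\end{align*}
where the $o(1)$ term depends only on $r$ and $n$. For $r=0$ and $n\ge2$, one has $D\ge\ell(n-1)+1$.

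ii) Every polynomial lift of $L_{\rm nest}$ in dimension $n\ge3$ has order $D\ge4(2^{\lfloor n/3\rfloor}-1)$.
\end{theorem}

The number of lifted matrices, their degrees, and the constant $C$ in Definition~\ref{def:lift} are unrestricted here. The proof rests on the fact that small polynomial matrices cannot have a JSR that grows like a high root of the parameter. We obtain it from the Kronecker square of \cite{blondel} and an ultrametric extremal norm, as in \cite[Section 5]{breuillard}.

\begin{lemma}\label{lem:denom}
Let $\mathcal P(t)=\{P_1(t),\dots,P_M(t)\}$ be real polynomial $D\times D$ matrices, and let $q\ge1$ be an integer. If
\begin{align*}
C^{-1}t^{1/q}\le\rho(\mathcal P(t))\le Ct^{1/q}\qquad(t\ge1)
\end{align*}
for some $C$, then $D\ge q$.
\end{lemma}
\begin{proof}
The degree of a vector or matrix is the largest degree of an entry, with $\deg0=-\infty$. Let $\delta_k=\max_{|w|=k}\deg P_w$. From $\rho^k\le\rho_k$ we get $\delta_k\ge k/q$.

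Put $S=\sum_eP_e\otimes P_e$. Then $S^k=\sum_{|w|=k}P_w\otimes P_w$, so $\rho(S(t))\le M\rho(\mathcal P(t))^2=O(t^{2/q})$. The coefficient of $\lambda^{D^2-j}$ in $\det(\lambda I-S)$ therefore has degree at most $2j/q$ in $t$. By the Cayley--Hamilton theorem and induction, there is $\beta$ such that $\deg S^k\le2k/q+2\beta$ for all $k\ge0$. The sums $\sum_{|w|=k}(P_w)_{ij}^2$ are entries of $S^k$, and their leading terms cannot cancel. Hence
\begin{align}\label{eq:delta}
k/q\le\delta_k\le k/q+\beta.
\end{align}

For $x\in\R[t]^D$, define
\begin{align*}
\nu(x)=\sup_w\big(\deg P_wx-|w|/q\big),
\end{align*}
where $w$ may be empty. By \eqref{eq:delta}, $\deg x\le\nu(x)\le\deg x+\beta$, and so $\nu(x)\in q^{-1}\Z$ when $x\ne0$. For $f\in\R[t]$ we also have
\begin{gather*}
\nu(fx)=\deg f+\nu(x),\qquad \nu(P_ex)\le\nu(x)+1/q,\\
\nu(x+x')\le\max\{\nu(x),\nu(x')\}.
\end{gather*}

There are $x\ne0$ and $w$ of length $q$ with $\nu(P_wx)=\nu(x)+1$. Otherwise every product of length $q$ would raise $\nu$ by at most $1-1/q$. Starting from the coordinate vectors, we would get $\delta_{qj}\le\beta+j(1-1/q)$, which contradicts \eqref{eq:delta} for large $j$.

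Let $x_i$ be the image of this $x$ after the first $i$ letters of $w$. Every step must attain its upper bound, so $\nu(x_i)=\nu(x)+i/q$. The values for $0\le i<q$ are distinct modulo $\Z$. In a sum $\sum_{i<q}f_ix_i$ with $f_i\in\R[t]$, the nonzero terms thus have distinct values of $\nu$, and the term with the largest value cannot be canceled. Therefore $x_0,\dots,x_{q-1}$ are linearly independent over $\R(t)$.
\end{proof}

Call a labeled directed graph \emph{deterministic} if the edges leaving any vertex have distinct labels.

\begin{lemma}\label{lem:test}
Consider a deterministic graph with at most $n$ vertices, labels in $[m]$, and one distinguished edge. Suppose that on every path with label in $L$, successive uses of this edge are at least $q$ steps apart. Suppose also that some closed path of length $q$ uses the edge and has its label in $\Per(L)$. Then every polynomial lift of $L$ in dimension $n$ has order at least $q$.
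\end{lemma}
\begin{proof}
Add isolated vertices until there are $n$. Give the distinguished edge weight $t\ge1$ and all other edges weight $1$. Let the $(b,a)$ entry of $A_i(t)$ be the weight of the edge labeled $i$ from $a$ to $b$, or zero if there is none. For $w\in L$, each column of $A_w(t)$ has at most one nonzero entry, and that entry is at most $t^{1+|w|/q}$. The closed path gives an eigenvalue $t$. Hence $\rho(\A(t),L)=t^{1/q}$, and Lemma~\ref{lem:denom} applies to $\Phi(\A(t))$.
\end{proof}

The graphs below use coprime cycles and binary recursion. Both are standard ways to force long words, familiar from the study of the rational index \cite{boasson}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
i) Take pairwise coprime $p_1,\dots,p_s\ge2$ with sum at most $n$, and let $P$ be their product. The vertices are the pairs $(j,a)$ with $j\in[s]$ and $a\in\Z/p_j\Z$. The edges are
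\begin{align*}
(j,a)&\xrightarrow{\ j\ }(j,a+1),\\
(j,-1)&\xrightarrow{j+1}(j+1,1)\qquad(j<s),\\
(s,-1)&\xrightarrow{\ c\ }(1,0),
\end{align*}
together with a loop labeled $d$ at every vertex. This graph is deterministic. Distinguish the edge labeled $c$.

On a path with admissible label, the letters after one $c$, up to and including the next, form a word $z_k$ from \eqref{eq:zk}. This word can be read from $(1,0)$ if and only if $k\equiv-1\pmod{p_j}$ for all $j$. The least such $k\ge0$ is $P-1$. The word $z_{P-1}$ labels a closed path, and its powers are admissible. Since $|z_k|=\ell k+1$, Lemma~\ref{lem:test} gives
\begin{align*}
D\ge\ell(P-1)+1.
\end{align*}

For $s=1$, take $p_1=n$. In general, for large $n$, put $h=\lfloor n/(s\cdot s!)\rfloor$ and $p_j=s!(h-j)+1$. A prime dividing two of these numbers divides $s!(j-j')$ with $0<|j-j'|<s$. It then divides $s!$, which is impossible. Finally, $n/s-O_s(1)\le p_j\le n/s$, so $P=(1-o(1))(n/s)^s$.

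ii) Let $h=\lfloor n/3\rfloor$. Take vertices $a_j,e_j$ for $0\le j\le h$ and $b_j$ for $1\le j\le h$, and identify $a_0=e_0$ and $a_h=e_h$. This leaves $3h$ vertices. For $1\le j\le h$, draw
\begin{align*}
a_j&\xrightarrow{\ (\ }a_{j-1},& e_{j-1}&\xrightarrow{\ )\ }b_j,\\
b_j&\xrightarrow{\ [\ }a_{j-1},& e_{j-1}&\xrightarrow{\ ]\ }e_j.
\end{align*}
Distinguish the unique edge leaving $a_h$. Define the well-nested words $g_0=\eps$ and $g_j=(\,g_{j-1}\,)\,[\,g_{j-1}\,]$, so that $|g_j|=4(2^j-1)$. The word $g_j$ labels a path from $a_j$ to $e_j$.

Any path from $a_j$ with admissible label follows this path until one of the two ends. This holds by induction on $j$. After either copy of $g_{j-1}$ the path is at $e_{j-1}$, where only closing brackets are available, and only the matching one is admissible. At $a_j$ and $b_j$ there is no choice.

The path labeled $g_h$ is closed, meets $a_h$ only at its ends, and has its label in $\Per(L_{\rm nest})$. Lemma~\ref{lem:test} applies with $q=|g_h|$.
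\end{proof}

\begin{remark}
The automaton $\M_{0,\ell}$ is a DFA. Thus the order $\ell n$ in \cite{xu} is asymptotically optimal in the worst case as $n\to\infty$, even among nonlinear polynomial lifts.
\end{remark}

\subsection{Constraints with a Kronecker Lift}

Let $L^{\per}\subseteq L$ be the set of factors of powers of words in $\Per(L)$.

\begin{theorem}\label{thm:kron}
A constraint $L$ has a Kronecker lift if and only if there is a DFA $\M$ with $\rho(\A,L)=\rho(\A,L(\M))$ for all $n$ and all $\A\in(\R^{n\times n})^m$. In that case $\M$ can be chosen with $L(\M)=L^{\per}$.
\end{theorem}
\begin{proof}
Sufficiency is \cite[Theorem 2]{xu}. For necessity, let \eqref{eq:kron} be a Kronecker lift. Let $\F$ be the set of all $F_{e,i}$, and for $w=\sigma_1\dots\sigma_k$ put
\begin{align*}
\F_w=\{F_{e_k,\sigma_k}\cdots F_{e_1,\sigma_1}:e_1,\dots,e_k\in[M]\}.
\end{align*}

i) Given a nonempty word $u$, let $\A$ consist of the $0/1$ transition matrices of a directed cycle labeled $u$. Then $\rho(\A,L)$ is $1$ if $u\in\Per(L)$, and is $0$ otherwise. A product of $k$ lifted matrices has at most one nonzero block in each block row and block column, the blocks being indexed by the vertices of the cycle. The blocks that arise are the members of $\F_w$, where $w$ runs over the factors of $uuu\dots$ of length $k$. The lifted JSR is therefore $\rho(\F_u)^{1/|u|}$, and exactness gives
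\begin{align}\label{eq:01}
\rho(\F_u)=\begin{cases}1,&u\in\Per(L),\\0,&u\notin\Per(L).\end{cases}
\end{align}
In particular, $\rho(\F)\le1$ by (P1).

ii) Put $\F$ in block triangular form over $\mathbb C$ with irreducible diagonal blocks, and let $b$ index the diagonal blocks that are not identically zero. There is at least one, since the lifted JSR is $1$ for $n=1$ and $A_1=\dots=A_m=1$. By (P2), each block has a norm $\|\cdot\|_b$ in which its matrices have norm at most $1$. Write $\F_w^b$ for the $b$-th block of $\F_w$, and set
\begin{align*}
\phi_b(w)=\max_{F\in\F_w^b}\|F\|_b,\qquad K_b=\{w:\phi_b(w)>0\}.
\end{align*}
Then $\phi_b(w)\le\phi_b(w')\le1$ whenever $w'$ is a factor of $w$.

By Burnside's theorem, the products in block $b$, including the identity, span the full matrix algebra. So for nonzero matrices $F,F'$ of that size there are products $G,G'$ with $F'GF\ne0$ and $\operatorname{tr}(G'F)\ne0$. With \eqref{eq:01}, this yields two properties.
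\begin{itemize}
\item[(a)] If $u,v\in K_b$, then $uzv\in K_b$ for some $z$.
\item[(b)] If $\eps\ne u\in K_b$, then $uz\in\Per(L)$ for some $z$.
\end{itemize}
Let $K=\bigcup_bK_b$. By (b), $K\subseteq L^{\per}$. If $u\in\Per(L)$, then $\rho(\F_u^b)=1$ for some $b$, so all powers of $u$ lie in $K_b$. Hence $K=L^{\per}$.

iii) Call $b$ \emph{tight} if $\phi_b$ takes only the values $0$ and $1$. We claim that if $K_b$ is maximal under inclusion among these finitely many sets, then $K_b=K_{b'}$ for some tight $b'$.

Suppose not. Then for every $b'$ there is a word $u_{b'}\in K_b$ with $\phi_{b'}(u_{b'})<1$. Indeed, either $K_b\not\subseteq K_{b'}$, or $K_b=K_{b'}$ and $b'$ is not tight. By (a) and (b), some $u\in\Per(L)$ contains all the $u_{b'}$ as factors. Then $\rho(\F_u)\le\max_{b'}\phi_{b'}(u)<1$, contradicting \eqref{eq:01}. Thus $K$ is the union of the sets $K_b$ with $b$ tight.

iv) For tight $b$, we use the compactness argument of Rabin's theorem on isolated cut points \cite{rabin}. The set
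\begin{align*}
Z_u=\{Fx:F\in\F_u^b,\ \|x\|_b\le1\}
\end{align*}
is a compact subset of the unit ball. If $Z_u$ and $Z_{u'}$ have Hausdorff distance less than $1$, then $|\phi_b(uv)-\phi_b(u'v)|<1$ for all $v$. By tightness, $uv\in K_b$ if and only if $u'v\in K_b$. The nonempty compact subsets of the ball form a totally bounded space, so there are only finitely many sets $\{v:uv\in K_b\}$.

The same then holds for $K$. Take the nonempty sets $\{v:uv\in K\}$ as states, and let a letter $i$ lead from the state of $u$ to that of $ui$ whenever $ui\in K$. Since $K$ is closed under factors and each of its words extends to the right, this is a DFA with $L(\M)=K$ and with a transition from every state.

v) The inclusion $K\subseteq L$ gives $\rho(\A,K)\le\rho(\A,L)$. In the $b$-th diagonal block, a product of $k$ lifted matrices is a sum of at most $m^k$ terms $F\otimes A_w$, with $w\in K_b$ and $\|F\|_b\le1$. Exactness and (P2) imply
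\begin{align*}
\rho(\A,L)\le m\,\rho(\A,K)
\end{align*}
in every dimension. Apply this to $(A_1^{\otimes j},\dots,A_m^{\otimes j})$. Since $\|A_w^{\otimes j}\|=\|A_w\|^j$, we get $\rho(\A,L)\le m^{1/j}\rho(\A,K)$. Letting $j\to\infty$ completes the proof.
\end{proof}

\begin{example}
Let $L=L(\M_{r,\ell})$ with $r\ge1$. Every concatenation of the words $z_k$ can be repeated, so $L=L^{\per}$. The words $c(d^{\ell-s}1)^k$ have pairwise different sets of admissible continuations, so no DFA accepts $L$. By Theorem~\ref{thm:kron}, $L$ has no Kronecker lift of any size. By Theorems~\ref{thm:main} and~\ref{thm:lower}, it has exact polynomial lifts, and their least order is $\Theta_r(\ell n^{2r+1})$ for large $n$.
\end{example}

\section{Conclusion}\label{sec:concl}

The CJSR under an automaton with buffers is the JSR of a finite set of matrices, so algorithms for unconstrained switching apply to it with no loss from the reduction. Each buffer costs a factor of order $n^2$ in the size of the lifted matrices, and no polynomial lift avoids this cost in the worst case. Kronecker lifts reach only the constraints that can be replaced by a finite automaton. Our construction does not cover all context-free constraints. Theorem~\ref{thm:lower} shows that a polynomial lift for well-nested switching would need exponential order, and we do not know whether an exact one exists.

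\end{document}
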